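# Bandits with Knapsacks and Dual Predictions: Checking Is Cheaper than Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic Bandits with Knapsacks under bandit feedback, given an untrusted prediction of the optimal primal and dual solutions. There are $n$ actions, $T$ rounds, and resources with budget $B$ each. We consider *sparse* instances, in which each action uses a known set of $O(1)$ resources and earns no more than it consumes of any of them. For $B\le\sqrt{nT}$, we give an algorithm with worst-case pseudo-regret $\widetilde O(\sqrt{nT})$ which, when the prediction is accurate, earns only $O(B)$ less than following it blindly. This loss does not depend on the horizon or on the number of actions or resources. If a larger worst-case regret $R$ is allowed, the loss drops to $\widetilde O(1+nBT/R^2)$. This trade-off is optimal up to logarithmic factors when $T=\Theta(nB)$ and $T/B$ is a large enough integer, at most $n/3$. We also show that the gain is due to the dual prediction. When $T/B$ lies between a large constant and $n$, a perfect primal prediction alone forces a loss of $\widetilde\Omega(nT/R)$, as in ordinary bandits. Both lower bounds hold for $\sqrt{nT}\le R\le T/\mathrm{polylog}\,T$ and use three resources per action.

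## 1 INTRODUCTION

In *Bandits with Knapsacks* (BwK), a learner plays one of $n$ actions in each of $T$ rounds. Each play yields a reward and consumes resources whose budgets must not be exceeded [Badanidiyuru et al., 2018].

Drago et al. [2024] asked whether machine-learned predictions can improve primal-dual algorithms for this problem. For stochastic inputs with full feedback, they use a prediction of the optimal primal and dual solutions. Their algorithm follows a perfect prediction at essentially no loss (*consistency*), and its regret is $\widetilde O(\sqrt T)$ with any prediction (*robustness*). They leave bandit feedback open.

Bandit feedback is a serious obstacle. Following a prediction reveals nothing about the actions it ignores, and any one of them might be much better. In ordinary bandits, worst-case regret $R$ forces regret $\Omega(nT/R)$ even when the predicted arm is optimal [Lattimore, 2015]. A learner that insists on the minimax rate $\sqrt{nT}$ therefore gains nothing from the prediction.

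Many applications of BwK, however, involve a large number of small resources, such as products with limited stock or advertisements with capped clicks. In these applications no single action can earn much. This suggests our question: *can the knapsack constraints themselves make a prediction cheaper to check than the optimum is to learn?*

We show that they can. A dual solution certifies optimality through one inequality per action. If a single action can earn at most $B$, then a certificate that is wrong by much more than $B$ must be wrong on many actions. Testing a few random actions exposes it.

### 1.1 OUR RESULTS

An instance is *$s$-sparse* if each action uses a known nonempty set of at most $s$ resources, and its reward never exceeds its consumption of any of them. Rewards and costs are random, with unknown distributions. This covers posted prices for products or small bundles, pay-per-click advertising with click caps, and capacitated assignment with unknown rewards.

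Throughout, $L=1+\log_2T$ and
$$R_0=K\,s\,L^{3/2}\sqrt{nT},$$
where $K$ is a large absolute constant. For constant $s$ and $2T/B\le n\le T$ with $T/B$ an integer, $R_0$ is the minimax regret up to logarithmic factors.

We write $V$ for the expected reward of following the primal prediction blindly. The prediction error $\eta$ is zero exactly when both predicted solutions are optimal. Section 2 defines both quantities.

**Theorem 1.1.** *Let $\max\{B,R_0\}\le R\le T$. There is an algorithm for $s$-sparse stochastic instances with bandit feedback whose pseudo-regret is $O(R)$ for every primal-dual prediction. If $\eta\le R/100$, its expected reward is at least*
$$V-3B\,(R_0/R)^2-O(1)\;=\;V-\widetilde O\big(1+s^2nBT/R^2\big).$$

If $B\le R_0\le T$, we may take $R=R_0$, and robustness then costs only $3B+O(1)$. For example, fix $s$ and let $T=\Theta(nB)$. Learning the optimum costs about $n\sqrt B$, which grows linearly with the size of the market. Checking a prediction costs $O(B)$.

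We call a primal prediction *integral* if it prescribes a whole number of plays of each action and uses only actions with deterministic unit costs. A perfect integral prediction has $V=\mathrm{OPT}$, so the loss in Theorem 1.1 is then the entire pseudo-regret. Our lower bounds hold even for such predictions. In their statements, $k_0$ is a large absolute constant and $c$ is a small one.

**Theorem 1.2.** *Let $T/B$ be an integer with $k_0\le T/B\le n/3$, and let $\sqrt{nT}\le R\le cT/L^2$. Suppose an algorithm has pseudo-regret at most $R$ on all $3$-sparse instances and all primal-dual predictions. Then on some $3$-sparse instance with a perfect integral prediction, its pseudo-regret is*
$$\Omega\Big(L^{-4}\min\Big\{\frac{nBT}{R^2},\ \frac{T^2}{BR}\Big\}\Big).$$

The next theorem shows that the dual prediction cannot be dropped.

**Theorem 1.3.** *Let $k_0\le T/B\le n$ and $\sqrt{nT}\le R\le T/L^7$. Suppose an algorithm receives only a primal prediction and a prediction of $\mathrm{OPT}$, and has pseudo-regret at most $R$ on all $3$-sparse instances and all predictions. Then on some $3$-sparse instance where both predictions are perfect and the primal one is integral, its pseudo-regret is $\widetilde\Omega(nT/R)$.*

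Proposition 3.5 matches this last bound. Together, these results determine the Pareto frontier for constant $s\ge3$, perfect integral predictions, and $R$ at least a constant multiple of $R_0$, within the parameter ranges above:

| Prediction | Best consistency with worst-case regret $R$ |
|---|---|
| Primal only | $\widetilde\Theta(nT/R)$ |
| Primal and dual, if $T=\Theta(nB)$ or $R\ge nB^2/T$ | $\widetilde\Theta\big((nT/R)\min\{1,B/R\}\big)$ |

Thus, when $T=\Theta(nB)$, the dual prediction starts to help once the tolerated regret exceeds a single budget.

Drago et al. [2024] assume $B=\Omega(T)$. Theorem 1.2 with $T/B=k_0$ shows that their guarantee does not extend to bandit feedback in that regime. The gain in Theorem 1.1 requires many small resources.

**Organization.** Section 2 gives the definitions. Section 3 describes and analyzes the algorithms, and Section 4 proves the lower bounds. Appendix A analyzes the prediction-free algorithm that we use as a fallback.

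### 1.2 RELATED WORK

**Bandits with Knapsacks.** The stochastic problem is due to Badanidiyuru et al. [2018]. Our fallback algorithm adapts the optimistic linear program of Agrawal and Devanur [2014]. Immorlica et al. [2022] and Castiglioni et al. [2022] developed the Lagrangian framework on which Drago et al. [2024] build. Lyu and Cheung [2023] use predictions of time-varying demand.

**Learning-augmented algorithms.** From Drago et al. [2024] we take the primal-dual prediction and the idea of following it until a running check fails. Cutkosky et al. [2022] show that a hint can reduce the regret of linear bandits on the ball from $\widetilde O(d\sqrt T)$ to $\widetilde O(\sqrt T)$ without harming the worst case. They too test the hint before committing to it. Müller et al. [2025] obtain constant regret against a given strategy under bandit feedback, provided that this strategy plays every action. Dual predictions have also been used to speed up matching algorithms [Dinitz et al., 2021] and in online minimization [Coester et al., 2026].

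**Sublinear verification.** Spot-checking an untrusted certificate goes back to approximate probabilistically checkable proofs [Ergün et al., 2004] and proofs of proximity [Gur and Rothblum, 2018]. Closest to our audit is the work of Christ et al. [2025]. They verify that a bandit strategy is nearly optimal among strategies with bounded mass on each arm, using a prover and fewer samples than learning requires. Our audit applies the same principle to dual constraints. Here the feasible strategies depend on unknown costs, tests spend the budgets, and performance is measured by regret. Sample lower bounds do not by themselves imply our regret lower bounds, because testing a nearly optimal action can be almost free.

**Lower-bound tools.** We use moment-matching priors [Lepski et al., 1999; Cai and Low, 2011]. We also complete an adaptive Gaussian experiment to a non-adaptive one, an idea related to adaptive composition for Gaussian differential privacy [Smith and Thakurta, 2022].

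## 2 PRELIMINARIES

There are $n$ actions, a void action $\varnothing$ with no reward or cost, and $m$ resources, each with integer budget $B$. Let $\rho=B/T$. The inputs $(f_t,c_t)$ are i.i.d. with means $(\bar f,\bar c)$. After playing $a$ in round $t$, the learner observes only $f_t(a)$ and $c_t(a)$.

In an $s$-sparse instance, each non-void action $a$ has a known set $S_a$ of resources, with $1\le|S_a|\le s$, such that
$$c_{t,i}(a)=0\ \text{ for } i\notin S_a,\qquad 0\le f_t(a)\le c_{t,i}(a)\le1\ \text{ for } i\in S_a. \tag{2.1}$$
An action is *available* while each resource in $S_a$ has at least one unit left. Only available actions may be played, and $\varnothing$ is always available. We assume $T\ge\max\{2,n\}$ and, after discarding unused resources, $m\le sn$.

**Benchmarks.** Let $\Xi$ be the set of distributions over actions, including $\varnothing$. For a horizon $T'$ and budgets $b\in\mathbb R_+^m$, let
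$$\mathrm{OPT}(T',b)=\max\{T'\bar f(\xi):\ \xi\in\Xi,\ T'\bar c_i(\xi)\le b_i\text{ for all }i\}.$$
We write $\mathrm{OPT}$ for this value with horizon $T$ and budgets $B$, and $\xi^*$ for a maximizer. The pseudo-regret of an algorithm is $\mathrm{OPT}$ minus its expected reward.

A dual solution $\lambda\ge0$ has a price $\lambda_i$ for each resource and a price $\lambda_0$ for time. Its objective and its violation at action $a$ are
$$D(\lambda)=T\lambda_0+B\sum_{i\ge1}\lambda_i,\qquad g_a=\bar f(a)-\lambda_0-\sum_{i\ge1}\lambda_i\bar c_i(a).$$
It is feasible if $g_a\le0$ for all $a$. By (2.1), capping prices at $1$ preserves feasibility, so we only consider $\lambda\in[0,1]^{m+1}$. For $x=T\xi^*$ and any such $\lambda$, feasible or not,
$$\mathrm{OPT}\le D(\lambda)+\sum_a x_ag_a,\qquad x_a\bar f(a)\le B\ \text{ for every }a. \tag{2.2}$$
In particular, $\mathrm{OPT}\le\min\{T,nB\}$.

**Predictions.** A prediction is a pair $(\xi^A,\lambda^A)\in\Xi\times[0,1]^{m+1}$. From now on, $g_a$ refers to $\lambda^A$. The error is the sum of the duality gap, the primal infeasibility and the dual infeasibility:
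$$\eta=\big(D(\lambda^A)-T\bar f(\xi^A)\big)^++\sum_i\big(T\bar c_i(\xi^A)-B\big)^++B\sum_a\frac{g_a^+}{\bar f(a)},$$
where $0/0=0$. The prediction is *perfect* if $\eta=0$.

The *plan* is a sequence $a_1,\dots,a_T$ of independent samples from $\xi^A$. If $T\xi^A$ is an integer vector, the plan may instead be a uniformly random ordering of a list with $T\xi^A(a)$ copies of each $a$. Theorem 1.1 holds for either choice.

Let $X_i(t)=\sum_{\tau\le t}c_{\tau,i}(a_\tau)$ be the amount of resource $i$ that the plan has requested by time $t$. We define
$$V=\mathbb E\sum_{t=1}^Tf_t(a_t)\,\mathbf 1\{X_i(t-1)\le B-1\text{ for all }i\in S_{a_t}\}.$$
This is at least the expected reward of following the plan until it first requests an unavailable action.

The prediction is *integral* if $T\xi^A$ is an integer vector and each action $a$ in its support always consumes one unit of each resource in $S_a$. In this case we use the randomly ordered plan. At most $\sum_i(T\bar c_i(\xi^A)-B)^+$ rounds are then left out of $V$, so (2.2) gives
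$$V\ge\mathrm{OPT}-\eta. \tag{2.3}$$

**Worst-case algorithm.** Losing one unit of a resource costs at most one unit of reward.

**Lemma 2.1.** *For all $T'$, $b$ and $\xi\in\Xi$,*
$$\mathrm{OPT}(T',b)\ge T'\bar f(\xi)-\sum_i\big(T'\bar c_i(\xi)-b_i\big)^+.$$

*Proof.* Process the resources in turn. If resource $i$ is overused, move mass to $\varnothing$ from the actions $a$ with $i\in S_a$ until its constraint holds. By (2.1), the reward removed is at most the consumption of $i$ removed. $\square$

**Proposition 2.2.** *For every $T'\le T$ and $b\in\mathbb R^m_+$, there is an algorithm $\mathrm{ALG}^{WC}$ for $s$-sparse instances whose expected reward is at least $\mathrm{OPT}(T',b)-O\big(s\sqrt{nL\max\{n,T'\}}\big)$.*

The proof is in Appendix A. The rate $\sqrt{nT}$ cannot be improved when $k=T/B$ is an integer and $n\ge2k$. To see this, give each of $k$ resources its own $\lfloor n/k\rfloor$ unit-cost actions. This creates $k$ bandit problems with horizon $B$. Drawing them independently from the hard distribution of Auer et al. [2002] forces regret $\Omega(k\sqrt{Bn/k})=\Omega(\sqrt{nT})$.

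## 3 ALGORITHMS

Our algorithm first audits the predicted prices. If they pass, then $D(\lambda^A)$ is an approximate upper bound on $\mathrm{OPT}$. The algorithm then follows the plan for as long as the plan keeps up with this bound without overspending.

Set $\varepsilon=R/T$ and $\gamma_{\min}=R/\min\{T,nB\}$. Let $\Gamma$ be the set of numbers $2^{-j}\ge\gamma_{\min}$ with $j\ge0$ an integer. For $\gamma\in\Gamma$, let
$$M_\gamma=\Big\lceil 60L\,\frac{nB\gamma}{R}\Big\rceil,\qquad N_\gamma=\Big\lceil\frac{60sL}{\gamma\varepsilon}\Big\rceil .$$

> **Algorithm 1: Audit, follow, switch**
>
> **Input:** $\xi^A,\lambda^A,R$.
>
> 1. **Audit.** For each $\gamma\in\Gamma$, perform $M_\gamma$ independent checks. A check draws a uniformly random non-void action $a$ and plays it $N_\gamma$ times. It raises a flag if the average of $(1-\gamma)f_t(a)-\sum_{i\ge1}\lambda^A_ic_{t,i}(a)$ exceeds $\lambda_0^A+\varepsilon$. If all checks together raise more than $30L$ flags, reject and go to Phase 3. Otherwise accept and set $v=\min\{1,D(\lambda^A)/T\}$.
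> 2. **Follow.** In the $t$-th round of this phase, play $a_t$ if it is available, and $\varnothing$ otherwise. Let $F(t)$ and $C_i(t)$ be the reward and consumption in the first $t$ rounds of this phase. Go to Phase 3 as soon as
> $$G(t):=tv-F(t)+\sum_i\big(C_i(t)-\rho t\big)^+>3R.$$
> 3. **Switch.** Run $\mathrm{ALG}^{WC}$ with the remaining horizon and budgets.

The audit has a fixed length $N=\sum_\gamma M_\gamma N_\gamma$. We have $|\Gamma|\le L$, and rounding up at most doubles $M_\gamma$ and $N_\gamma$. For $K\ge120$ this gives
$$sN\le120^2s^2L^3\,\frac{nBT}{R^2}\le B\,(R_0/R)^2\le B\le R. \tag{3.1}$$
Hence the audit fits within the horizon, and every action is available throughout it.

### 3.1 THE AUDIT

**Lemma 3.1.** *Consider a check of action $a$ at level $\gamma$, and let $w=\gamma\bar f(a)+\varepsilon$. If $g_a\ge2w$, the check raises a flag with probability at least $1-T^{-4}$. If $g_a\le w/2$, it does so with probability at most $T^{-4}$.*

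*Proof.* The averaged variable $Y$ lies in $[-s,1]$, and its mean exceeds the threshold by $g_a-w$. In both cases, $d:=|g_a-w|$ satisfies $d\ge\max\{w,|g_a|\}/2$. Since $w^2\ge4\gamma\varepsilon\bar f(a)$ and $w\ge\gamma\varepsilon$, we obtain
$$\bar f(a)\le\frac{d^2}{\gamma\varepsilon},\qquad d\le\frac{2d^2}{\gamma\varepsilon}.$$
The variable $Y$ is the difference of two nonnegative terms, bounded by $1$ and $s$ respectively. Therefore
$$\mathbb EY^2\le\bar f(a)+s\sum_{i\ge1}\lambda^A_i\bar c_i(a)\le\bar f(a)+s\big(\bar f(a)+|g_a|\big)\le\frac{6sd^2}{\gamma\varepsilon}.$$
By Bernstein's inequality, the check errs with probability at most
$$\exp\Big(-\frac{N_\gamma d^2}{2\mathbb EY^2+2(s+1)d/3}\Big)\le\exp\Big(-\frac{N_\gamma\gamma\varepsilon}{15s}\Big)\le T^{-4}.\qquad\square$$

**Lemma 3.2.** *If $\mathrm{OPT}>D(\lambda^A)+10R$, the audit rejects with probability at least $1-1/T$. If $\eta\le R/100$, it accepts with probability at least $1-1/T$.*

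*Proof.* The number of flags is a sum of independent indicators, so it suffices to bound its mean.

For the first claim, let $\gamma(a)$ be the largest $\gamma\in\Gamma$ with $g_a\ge2(\gamma\bar f(a)+\varepsilon)$, or $0$ if there is none. Since $g_a\le\bar f(a)$, this inequality fails for every $\gamma\ge1$. The maximality of $\gamma(a)$ therefore gives
$$g_a\le2\varepsilon+4\bar f(a)\max\{\gamma(a),\gamma_{\min}\}.$$
Substituting in (2.2), we get
$$\mathrm{OPT}\le D(\lambda^A)+2\varepsilon T+4\gamma_{\min}\mathrm{OPT}+4B\sum_a\gamma(a)\le D(\lambda^A)+6R+4B\sum_a\gamma(a).$$
The hypothesis thus implies $\sum_a\gamma(a)>R/B$. By Lemma 3.1, the expected number of flags is at least
$$(1-T^{-4})\sum_{a:\gamma(a)>0}\frac{M_{\gamma(a)}}n\ge\frac{15}{16}\cdot60L\cdot\frac BR\sum_a\gamma(a)\ge56L.$$
By the Chernoff bound, there are more than $30L$ flags with probability at least $1-e^{-6L}\ge1-1/T$.

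For the second claim, a check with $g_a>w/2$ must have $\gamma<2g_a/\bar f(a)$. Summing a geometric series, the expected number of flags is at most
$$1+\sum_{a:g_a>0}\ \sum_{\gamma\in\Gamma:\ \gamma<2g_a/\bar f(a)}120L\,\frac{B\gamma}R\le1+480L\,\frac\eta R\le6L.$$
The Chernoff bound again gives the claim. $\square$

### 3.2 ROBUSTNESS AND CONSISTENCY

Let $\alpha_i$ be the amount of resource $i$ consumed in Phase 1. Then $\sum_i\alpha_i\le sN$, and at most $sN$ of the $\alpha_i$ are nonzero.

**Lemma 3.3 (Robustness).** *For every prediction, Algorithm 1 has pseudo-regret $O(R)$.*

*Proof.* Let $t$ be the length of Phase 2, with $t=0$ if the audit rejects. Since $G$ grows by at most $1+s$ per round, $G(t)\le3R+1+s$.

After Phase 2, the remaining horizon is $T'=T-N-t$ and the remaining budgets are $b_i=B-\alpha_i-C_i(t)$. Hence $T'\bar c_i(\xi^*)-b_i\le\alpha_i+C_i(t)-\rho t$. Lemma 2.1 and the definition of $G$ give
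$$F(t)+\mathrm{OPT}(T',b)\ge tv+\frac{T'}T\mathrm{OPT}-G(t)-sN.$$
By Lemma 3.2, with probability at least $1-1/T$, either $t=0$ or $Tv\ge\mathrm{OPT}-10R$. In both cases the right-hand side is at least
$$\mathrm{OPT}-10R-G(t)-(s+1)N=\mathrm{OPT}-O(R).$$
The exceptional event adds $O(1)$ to the regret. By Proposition 2.2, Phase 3 loses a further $O(R_0)$ in expectation. $\square$

**Lemma 3.4 (Consistency).** *If $\eta\le R/100$, the expected reward of Algorithm 1 is at least $V-3sN-O(1)$.*

*Proof.* Index the outcomes from the start of Phase 2, and couple them with those in the definition of $V$. Let $P(t)=\sum_{\tau\le t}f_\tau(a_\tau)$.

If $a_\tau$ is unavailable, then some $i\in S_{a_\tau}$ has $X_i(\tau-1)>B-1-\alpha_i$. The reward skipped in that round is at most $c_{\tau,i}(a_\tau)$, and we charge it to $i$. This gives
$$F(t)\ge P(t)-\sum_i\big(X_i(t)-B+\alpha_i+1\big)^+. \tag{3.2}$$
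Since $C_i(t)\le X_i(t)$ and $\rho t\le B$, it follows that
$$G(t)\le tv-P(t)+2\sum_i\big(X_i(t)-\rho t\big)^++m+sN.$$

By Bernstein's inequality and a union bound, with probability at least $1-1/T$, for all $t$ and $i$,
$$P(t)\ge t\bar f(\xi^A)-O(\sqrt{TL}),\qquad X_i(t)\le t\bar c_i(\xi^A)+O\Big(\sqrt{TL\,\bar c_i(\xi^A)}+L\Big). \tag{3.3}$$
These bounds also hold for the randomly ordered plan, because sampling without replacement does not increase the relevant moment generating functions [Hoeffding, 1963, Theorem 4].

As $\sum_i\bar c_i(\xi^A)\le s$ and $m\le sn$, the deviations in (3.3) sum to $O(sL\sqrt{nT})$. For large $K$, we conclude that
$$G(t)\le2\eta+sN+O(sL\sqrt{nT})\le3R.$$
Together with Lemma 3.2, this shows that Phase 3 is never reached, with probability at least $1-2/T$.

On this event, consider the rounds that count towards $V$ but are not collected by the algorithm. There are two kinds.

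- The last $N$ rounds of the plan are never reached. They are worth at most $N$.
- Any other such round $\tau$ has $B-1-\alpha_i<X_i(\tau-1)\le B-1$ for some $i\in S_{a_\tau}$. This requires $\alpha_i>0$, and the total request for $i$ in these rounds is at most $\alpha_i+1$. By (2.1), all rounds of this kind are worth at most $2sN$.

The failure event costs at most $2$ in expectation. $\square$

Theorem 1.1 follows from Lemmas 3.3 and 3.4 and from (3.1).

**Smoothness.** If $\eta>R/100$, then $O(R)=O(\eta)$. By (2.3), the pseudo-regret with any integral prediction is therefore
$$O\big(\min\{\eta,R\}+B(R_0/R)^2+1\big).$$

### 3.3 PRIMAL PREDICTIONS ONLY

Without prices, we can estimate $\mathrm{OPT}$ by solving a scaled-down copy of the problem.

> **Algorithm 2: Primal prediction**
>
> Let $T_1=\lceil T(R_0/R)^2\rceil$. Run $\mathrm{ALG}^{WC}$ with horizon $T_1$ and budgets $\rho T_1$, and let $v$ be its average reward per round. Continue with Phases 2 and 3 of Algorithm 1.

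**Proposition 3.5.** *Let $R_0\le R\le T$. On $s$-sparse instances, Algorithm 2 has pseudo-regret $O(R)$. If $\xi^A$ is optimal and integral, its pseudo-regret is $O(R_0^2/R)$.*

*Proof.* We have $n\le T_1\le T$. Put $v^*=\mathrm{OPT}/T$ and $\delta=s\sqrt{nLT_1}$. Then $\delta=O(R_0^2/R)$ and $\delta/T_1\le R/T$. Proposition 2.2 gives $T_1\,\mathbb E[v^*-v]\le O(\delta)$.

Let $\lambda^*$ be an optimal dual solution. In each round, the reward minus $\lambda_0^*$ minus the $\lambda^*$-priced cost has nonpositive conditional mean and range $O(s)$. The first phase uses at most $\rho T_1$ of each resource. By Azuma's inequality, with probability at least $1-1/T$,
$$v\le v^*+O\big(s\sqrt{L/T_1}\big)\le v^*+R/T.$$
It follows that $T\,\mathbb E(v^*-v)^+=O(R)$.

After $t$ rounds of Phase 2, the remaining horizon $T'$ and budgets $b$ satisfy $b_i\ge\rho T'-(C_i(t)-\rho t)$. Lemma 2.1 gives $F(t)+\mathrm{OPT}(T',b)\ge tv+T'v^*-G(t)$. Robustness now follows as in Lemma 3.3.

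Next, let $\xi^A$ be optimal and integral. Since $B-\alpha_i\ge\rho t$ for $t\le T-T_1$, inequality (3.2) gives
$$F(t)\ge P(t)-\sum_i\big(X_i(t)-\rho t\big)^+-m. \tag{3.4}$$
By (3.3) and the upper bound on $v$, Phase 3 is never reached, with probability at least $1-2/T$.

Take $t=T-T_1$. The total $X_i(T)$ is deterministic, so the deviation of $X_i(t)$ from its mean is determined by the last $T_1$ entries of the plan. Hence $X_i(t)$ has mean at most $\rho t$ and variance at most $T_1\bar c_i(\xi^A)$. The right-hand side of (3.4) therefore has expectation at least $tv^*-\sqrt{msT_1}-m=tv^*-O(\delta)$. Adding the regret of the first phase completes the proof. $\square$

## 4 LOWER BOUNDS

All costs in this section are deterministic and known to the learner. The play counts of any algorithm are then feasible for the linear program. Consequently,
$$\mathcal R=\mathrm{OPT}-\sum_a(\text{number of plays of }a)\,\bar f(a)$$
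is always nonnegative, and its expectation is the pseudo-regret. We pad each instance to $n$ actions by adding zero-reward actions with private resources.

Each proof uses two random instances that come with the same prediction. In *world 0* the prediction is perfect. In *world 1* it is worse than the optimum by a large multiple of $R$. Both proofs rely on the following pair of priors.

**Lemma 4.1.** *Let $\Delta>0$, $\ell=\lceil2L\rceil$ and $M=3\ell^2\Delta$. There are distributions $\nu_0,\nu_1$ on $[-2\ell^2\Delta,\Delta]$ such that $\nu_0$ is supported on nonpositive numbers and $\nu_1(\{\Delta\})\ge1/2$. For each of the following observations, its laws under $\theta\sim\nu_0$ and $\theta\sim\nu_1$ are within total variation distance $T^{-2}$:*

*(a) a fixed number $u\le1/(16M^2)$ of independent Bernoulli samples with mean $1/2-\varepsilon+\theta$, where $0\le\varepsilon\le\Delta$ and $M\le1/2$;*

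*(b) one sample from $\mathcal N(\theta,\sigma^2)$, where $\sigma\ge2M$.*

*Proof.* Let $x_j=\cos(j\pi/\ell)$ for $0\le j\le\ell$, and let $x^*=1+\ell^{-2}$. Lagrange interpolation gives weights $\omega_j$, of sign $(-1)^j$, such that $p(x^*)=\sum_j\omega_jp(x_j)$ for all polynomials $p$ of degree at most $\ell$. Taking $p=1$ gives $\sum_j\omega_j=1$. Taking the Chebyshev polynomial of degree $\ell$ gives
$$\sum_j|\omega_j|=\cosh(\ell\operatorname{arcosh}x^*)\le\cosh\sqrt2<3.$$
The measures $\sum_j\omega_j^+\delta_{x_j}$ and $\delta_{x^*}+\sum_j\omega_j^-\delta_{x_j}$ thus have the same moments of orders $0,\dots,\ell$, and their total mass is below $2$. We obtain $\nu_0$ and $\nu_1$ by normalizing them and applying the map $x\mapsto\Delta\ell^2(x-1)$.

For (a), expand the two densities with respect to fair coins in the Walsh basis. For (b), expand the densities with respect to $\mathcal N(0,\sigma^2)$ in the Hermite basis. In both cases the terms of degree at most $\ell$ agree. Since $|\theta|\le M$ and $|\theta-\varepsilon|\le M$, the squared $L^2$ distances are at most
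$$4\sum_{j>\ell}\binom uj(2M)^{2j}\qquad\text{and}\qquad4\sum_{j>\ell}\frac{(M/\sigma)^{2j}}{j!},$$
respectively. Both are at most $4\sum_{j>\ell}4^{-j}$. The total variation distance is therefore at most $2^{-\ell}\le T^{-2}$. $\square$

### 4.1 PRIMAL-DUAL PREDICTIONS

We build an instance in which testing a few actions thoroughly is expensive, even though every action is almost as good as the predicted ones.

*Proof of Theorem 1.2.* Let $k=T/B$ and $r=\lfloor n/k\rfloor-2$, so that $r\ge\max\{1,n/(4k)\}$. Set $\varepsilon=16R/T$ and $\Delta=8\varepsilon$. Take $\nu_0,\nu_1$ and $M$ from Lemma 4.1, and put $u=1/(16M^2)$. The upper bound on $R$ ensures that $M\le1/2$.

**The instance.** For every $k$ there is a $3$-regular bipartite multigraph with $k$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt2$ [Marcus et al., 2018]. By the bound of Tanner [1984], the neighborhood of any set $Z$ of right vertices satisfies
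$$|N(Z)|\ge\frac{9|Z|}{8+|Z|/k}.$$
Hence $|N(Z)|\ge|Z|$ always, and $|N(Z)|\ge\frac{18}{17}|Z|$ when $|Z|\le k/2$.

The resources are the edges. Each action belongs to a vertex and consumes one unit of each of its three edges.

- Each left vertex has one action, with reward $1/2$.
- Each right vertex has one action with reward $1/2-\varepsilon$.
- Each right vertex also has $r$ *hidden* actions, with Bernoulli rewards of mean $1/2-\varepsilon+\theta_a$.

The prediction plays each left action $B$ times. It sets $\lambda_0^A=1/2$ and all other prices to zero.

In world 0, the $\theta_a$ are independent samples from $\nu_0$, so the prediction is perfect. In world 1, each hidden action is *marked* independently with probability $1/r$. Marked actions draw $\theta_a$ from $\nu_1$, and the others from $\nu_0$.

Call a hidden action *deep* if it is played more than $u$ times. Let $z_j$ be the total number of plays at right vertex $j$. Let $E$ be the event that, in world 0, at most $r/8$ actions are deep and $\sum_jz_j\le T/16$.

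**Robustness forces $\Pr(E)\le1/2$.** Generate the run in world 0 first, with a separate reward sequence for each action. Then draw the marks independently. In world 1, use the same internal randomness, and let unmarked actions keep their parameters and reward sequences. For marked actions, couple the first $\lfloor u\rfloor$ rewards using Lemma 4.1(a).

All these couplings succeed except with probability $n/T^2\le1/8$. The probability that $E$ holds and some deep action is marked is at most $1/8$. If $E$ holds and neither failure occurs, the two runs are identical.

In world 1, each right vertex independently has an action with $\theta_a=\Delta$ with probability at least $1-e^{-1/2}>1/3$. For large $k$, at least $k/4$ vertices have such an action with probability at least $7/8$. Playing the best action at each right vertex $B$ times then shows that
$$\mathrm{OPT}\ge T/2-\varepsilon T+\Delta T/4=T/2+\varepsilon T.$$
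A run with $\sum_jz_j\le T/16$ has total mean reward at most $T/2+\Delta T/16=T/2+\varepsilon T/2$. So in world 1, $\mathcal R\ge\varepsilon T/2=8R$ with probability at least $\Pr(E)-3/8$. Since $\mathbb E\mathcal R\le R$, we get $\Pr(E)\le1/2$.

**Leaving $E$ is expensive in world 0.** For real $y\ge0$, let $Z_y=\{j:z_j>y\}$. The action at left vertex $i$ is played at most $B-\max_{j\sim i}z_j$ times. Summing over $i$ gives
$$\mathcal R\ge\int_0^\infty\Big(\frac{|N(Z_y)|-|Z_y|}2+\varepsilon|Z_y|\Big)\,dy.$$
The integrand is always at least $\varepsilon|Z_y|$, and it is at least $|Z_y|/34$ when $|Z_y|\le k/2$. If $E$ fails, one of three cases applies.

- If $\sum_jz_j>T/16$, then $\mathcal R\ge\varepsilon T/16=R$.
- If $|Z_{u/2}|>k/2$, then $\mathcal R\ge\varepsilon ku/4$.
- Otherwise, more than $r/8$ actions are deep and $\mathcal R\ge\frac1{34}\sum_j(z_j-u/2)^+\ge\frac1{34}\cdot\frac r8\cdot\frac u2$.

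Some instance of world 0 therefore has pseudo-regret $\Omega(\min\{R,\varepsilon ku,ru\})$. Finally, $u=\Theta(T^2/(L^4R^2))$ and $R\ge nT/R\ge T^2/(BR)$, which gives the stated bound. $\square$

### 4.2 PRIMAL PREDICTIONS ONLY

We now build an instance whose optimality certificate cannot be recovered from a few actions. The profitable deviations from the prediction will be Hadamard coefficients of the reward vector.

Let $k=2^h$ be large, and let $H$ be the symmetric orthogonal $k\times k$ Walsh–Hadamard matrix. We use its restricted isometry property [Foucart and Rauhut, 2013, Theorem 12.31]. Let $q=c'k/\log^4k$ for a small absolute constant $c'$, and let $H'$ consist of $k/4$ independent uniformly random rows of $H$. Then, with probability $1-o(1)$, we have $4\|H'x\|^2\le\frac32\|x\|^2$ for all $x$ with at most $q$ nonzero entries.

With probability $1-o(1)$, at least $k/8$ of the sampled rows are distinct. We can therefore fix a set $J\subseteq[k]$ such that
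$$|J|\ge k/8,\qquad\|H_{P,J}\|^2\le1/2\ \text{ for all }P\subseteq[k]\text{ with }|P|\le q, \tag{4.1}$$
where the norm is the operator norm.

Take $\nu_0,\nu_1$ and $M$ from Lemma 4.1, and put $\tau=4M$. In world $\iota\in\{0,1\}$, let $w\in\mathbb R^k$ have independent coordinates, with law $\nu_\iota$ on $J$ and law $\mathcal N(0,\tau^2)$ outside $J$. The next lemma shows that the Gaussian coordinates mask even very precise measurements of a few entries of $Hw$.

**Lemma 4.2.** *Let $W$ be obtained from $H$ by changing the signs of some columns, and let $b=Ww$. A learner adaptively makes at most $T$ queries to coordinates of $b$, each answered with independent $\mathcal N(0,\sigma_0^2)$ noise. Suppose that in every run, at most $q$ coordinates are queried more than $\sigma_0^2/\tau^2$ times. Then the transcripts in the two worlds are within total variation distance $k/T^2$.*

*Proof.* Fix the learner's randomness. Let $U$ consist of the columns of $W$ indexed by $J$, and let $\Pi=I-UU^\top$. Write $b=Ux+\zeta$, where $x=w_J$ and $\zeta\sim\mathcal N(0,\tau^2\Pi)$.

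Let $\Lambda$ be the diagonal matrix of query counts divided by $\sigma_0^2$. Let $S_i$ be the sum of the answers about coordinate $i$, divided by $\sigma_0^2$. As a function of $b$, the likelihood of the transcript is proportional to $\exp(S^\top b-b^\top\Lambda b/2)$.

We integrate out $\zeta$. The likelihood ratio of $x$ against $0$ becomes $\exp(Y^\top x-x^\top\mathcal Ix/2)$, where $Y$ and $\mathcal I$ depend only on the transcript, and
$$x^\top\mathcal Ix=\min_{\zeta\in\operatorname{range}\Pi}\Big\{(Ux+\zeta)^\top\Lambda(Ux+\zeta)+\frac{\|\zeta\|^2}{\tau^2}\Big\}.$$

Let $P=\{i:\Lambda_{ii}>\tau^{-2}\}$, so that $|P|\le q$, and let $U_P$ consist of the rows of $U$ in $P$. By (4.1), $\Pi_{P,P}=I-U_PU_P^\top\succeq I/2$. Choose
$$\zeta=-\Pi_{[k],P}\,\Pi_{P,P}^{-1}\,U_Px.$$
Then $Ux+\zeta$ vanishes on $P$, and $\|\zeta\|^2=(U_Px)^\top\Pi_{P,P}^{-1}U_Px\le\|x\|^2$. As $\zeta$ is orthogonal to $Ux$, we also have $\|Ux+\zeta\|^2\le2\|x\|^2$. Hence $\mathcal I\preceq\sigma^{-2}I$ in every run, where $\sigma=\tau/\sqrt3\ge2M$.

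Now give the learner one more observation, namely $(\sigma^{-2}I-\mathcal I)^{1/2}x$ plus standard Gaussian noise. This can only increase the distance between the worlds. The likelihood ratio of the extended transcript is
$$\exp\big(Y'^\top x-\|x\|^2/(2\sigma^2)\big)$$
for some statistic $Y'$. For every $x$, this ratio has mean $1$ when the true parameter is $0$. This identifies the moment generating function of $Y'$, so $Y'\sim\mathcal N(0,\sigma^{-2}I)$ when the true parameter is $0$.

The experiment that observes one sample from $\mathcal N(x,\sigma^2I)$ has likelihood ratios of the same form, with a statistic of the same law. The total variation distance between two mixtures over $x$ is half the expected absolute difference of the averaged likelihood ratios. It is therefore the same in the two experiments. By Lemma 4.1(b) and the independence of the coordinates, it is at most $|J|/T^2$. $\square$

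*Proof of Theorem 1.3.* We write $o(1)$ for quantities that vanish as $T/B$ grows. Let $k=2^h$ be the largest power of two with $8kh\le T/B$, so that $kh=\Theta(T/B)$. Put $r=\lfloor n/(4k)\rfloor$ and $\kappa=B/(3L)$. Define $\varepsilon$ by
$$\kappa(h+1)k\,\varepsilon=20R,$$
which gives $\varepsilon=\Theta(LR/T)$. Let $\Delta=64(h+1)\varepsilon$. This fixes $M$, $\tau$ and the law of $w$. Finally, let $\beta=\tau L^2$ and $\sigma_0=1/L$. Then $\beta=O(L^5\varepsilon)=O(1/L)$, so we may assume $\varepsilon+\beta\le1/8$.

**The network.** The fast Walsh–Hadamard transform writes $H=Q_h\cdots Q_1$. Each $Q_j$ is orthogonal and has two nonzero entries, equal to $\pm1/\sqrt2$, in each row and column. Multiply the columns of $Q_1$ by independent random signs, which are revealed to the learner. Put $W_j=Q_j\cdots Q_1$, $W_0=I$ and $b=W_hw$.

Introduce vectors of variables $z_0,\dots,z_h\in\mathbb R^k$, where $z_0$ has variables only in the coordinates $J$ and is zero elsewhere. Write the $kh$ equations $z_j-Q_jz_{j-1}=0$ as $\Phi z=0$. Each row and column of $\Phi$ has at most three nonzero entries. For a variable $v$, let
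$$p_v=\tfrac14\sum_e|\Phi_{ev}|\le(1+\sqrt2)/4<1/\sqrt2.$$

**The instance.** Each equation $e$ has two resources, $e^+$ and $e^-$. It also has a *base action*, which consumes one unit of both and has reward $1/2$.

Each variable $v$ has *variable actions* $v^+$ and $v^-$, except that variables in layer $0$ have only $v^+$. For every $e$ with $\Phi_{ev}\ne0$, the action $v^\pm$ consumes $|\Phi_{ev}|$ units of the resource of $e$ whose sign is that of $\pm\Phi_{ev}$.

In layers below $h$, the reward of $v^\pm$ is $p_v-\varepsilon$. For the $i$-th variable of layer $h$, each of $v^+$ and $v^-$ is replaced by a *group* of $r$ copies. One uniformly random copy in each group is *live* and has mean reward $1/4-\varepsilon\pm b_i$. The other copies have mean $1/4-\varepsilon-\beta$. All copies have additive $\mathcal N(0,\sigma_0^2)$ noise, which is replaced by $0$ whenever its absolute value exceeds $1/8$.

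The prediction plays each base action $B$ times and plays $\varnothing$ otherwise. It is integral, and the predicted value is $khB/2$.

Let $J^+=\{i\in J:w_i=\Delta\}$. Call a draw *typical* if
$$\|W_jw\|_\infty\le\beta\quad\text{and}\quad\|W_j\mathbf 1_{J^+}\|_\infty\le L\qquad\text{for all }j,$$
and, in world 1, also $|J^+|\ge k/32$. A draw is typical with probability $1-o(1)$. Indeed, a Gaussian tail bound gives $\|w\|_\infty\le\tau L$. Hoeffding's inequality over the random signs then gives both norm bounds, and the Chernoff bound controls $|J^+|$. Every typical draw satisfies (2.1) with $s=3$.

**In a typical world 0, the prediction is optimal.** For the $i$-th equation $e$ of layer $j$, let $y_e=(W_jw)_i$. Give $e^\pm$ the price $1/4\pm y_e\ge0$, and set all other prices to zero. Each base action then has priced cost $1/2$, and $v^\pm$ has priced cost $p_v\pm(\Phi^\top y)_v$.

By orthogonality, $\Phi^\top y$ equals $b$ on layer $h$, vanishes on layers $1,\dots,h-1$, and equals $-w_J\ge0$ on layer $0$. So the priced cost of every variable action exceeds its mean reward by at least $\varepsilon$. The dual objective is $khB/2$. Hence both predictions are perfect, and
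$$\mathcal R\ge\varepsilon\cdot(\text{number of plays of variable actions}). \tag{4.2}$$

**In a typical world 1, the prediction is far from optimal.** Let $z_j=\kappa W_j\mathbf 1_{J^+}$. Then $\Phi z=0$, $z_0\ge0$, $\|z\|_\infty\le B/3$ and $\|z\|_1\le\kappa(h+1)k$.

Consider the fractional solution that plays $v^{\operatorname{sgn}z_v}$ exactly $|z_v|$ times, using the live copies in layer $h$. The loads on $e^+$ and $e^-$ are at most $B$, and they are equal because their difference is $(\Phi z)_e=0$. Fill both resources with the base action of $e$. Each play consumes at least one unit in total, so this solution uses at most $2khB\le T$ rounds. Since $b^\top z_h=\kappa\Delta|J^+|$,
$$\mathrm{OPT}\ge\frac{khB}2+\kappa\Delta|J^+|-\varepsilon\|z\|_1\ge\frac{khB}2+\kappa(h+1)k\varepsilon=\frac{khB}2+20R.$$

Now define
$$\vartheta=\frac q{800k},\qquad u=\Big(\frac{\vartheta\sigma_0}\beta\Big)^2,\qquad N^*=\min\Big\{\frac{10R}\beta,\ \frac{q\vartheta ru}2\Big\}.$$
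The mean reward of an action is at most a quarter of its total consumption, plus $\beta$ if it is a variable action. A run with at most $N^*$ variable plays therefore has total mean reward at most $khB/2+10R$, and so $\mathcal R\ge10R$. By robustness, such runs have probability at most $1/10$ in every typical instance of world 1.

**Few live copies are played often.** From now on we use untruncated Gaussian noise. This changes the run with probability at most $2Te^{-L^2/128}=o(1)$. If the learner observes a reward outside $[0,1]$, we let it play $\varnothing$ from then on.

Call a live copy *deep* once it has been played more than $u$ times. Call a group *lucky* if its live copy becomes deep within the first $\vartheta ru$ plays of that group. Fix a group, and condition on a typical draw apart from the position of its live copy.

Suppose first that the live copy had the same mean as the other copies. The run would then be independent of its position. At most $\vartheta r$ copies can be played more than $u$ times in $\vartheta ru$ plays, so the group would be lucky with probability at most $\vartheta$.

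Being lucky depends on the rewards of the live copy only through the first $\lfloor u\rfloor$ of them. The true mean of this copy differs from that of the others by at most $2\beta$. By Pinsker's inequality, this changes the law of these rewards by at most $\sqrt u\,\beta/\sigma_0=\vartheta$ in total variation. So each group is lucky with probability at most $2\vartheta$.

There are $2k$ groups. By Markov's inequality, at most $q/2$ of them are lucky with probability at least $0.99$. Moreover, among the first $N^*$ variable plays, at most $q/2$ groups receive more than $\vartheta ru$ plays. Thus, with probability at least $0.99-o(1)$, at most $q$ live copies become deep during the first $N^*$ variable plays.

**Comparing the worlds.** Abort the run just before the number of variable plays would exceed $N^*$ or the number of deep live copies would exceed $q$.

Given the signs and the live positions, this run can be simulated by noisy queries to $b$. At most $q$ coordinates are queried more than $2u$ times, and $2u\le\sigma_0^2/\tau^2$. So Lemma 4.2 applies.

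In world 1, the run is aborted with probability at least $0.9-o(1)$. By Lemma 4.2, the same holds in world 0. An abort caused only by the limit on deep copies has probability at most $0.01+o(1)$. Hence, with probability at least $1/2$, world 0 is typical and the actual run makes more than $N^*$ variable plays.

By (4.2), some typical instance of world 0 has pseudo-regret at least $\varepsilon N^*/2$. Since $kr=\Theta(n)$ and $R\ge\sqrt{nT}$,
$$\varepsilon N^*=\widetilde\Omega\big(\min\{R,\ kr/\varepsilon\}\big)=\widetilde\Omega(nT/R).\qquad\square$$

## 5 CONCLUSIONS

In sparse stochastic BwK with many small resources, an untrusted primal-dual prediction can be checked under bandit feedback at the cost of a few budgets, while keeping a nearly minimax worst-case guarantee. In the worst case, a primal prediction alone offers no such gain.

Several questions remain open. Our primal-dual bounds do not match when $n\gg T/B$ and $R\ll nB^2/T$. The lower bounds use three resources per action, and the frontier may be better with one or two. Finally, when the predicted actions have random costs, our consistency guarantee is relative to the value $V$ of the predicted plan. It would be interesting to compete in the same way with an optimal adaptive policy.

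## A THE WORST-CASE ALGORITHM

*Proof of Proposition 2.2.* We may assume $T'\ge1$ and $s\le T$, since the claim is trivial otherwise.

Let $n_t(a)$ be the number of plays of $a$ before round $t$. For non-void actions, put $r_t(a)=\sqrt{4L/\max\{1,n_t(a)\}}$, and put $r_t(\varnothing)=0$. Let $f_t^+(a)$ be the empirical mean reward plus $r_t(a)$. For $i\in S_a$, let $c^-_{t,i}(a)$ be the empirical mean cost minus $r_t(a)$, truncated below at zero. For $i\notin S_a$, let $c^-_{t,i}(a)=0$. Empirical means of unplayed actions are zero.

In round $t$, the algorithm chooses a distribution $\xi_t$ on the available actions that maximizes $f_t^+(\xi)$ subject to $c_{t,i}^-(\xi)\le b_i/T'$ for all $i$. It then plays $a_t\sim\xi_t$.

By Hoeffding's inequality, with probability at least $1-1/T$, all empirical means are always within $r_t(a)$ of the true means. Assume that this event holds. Let $\tau_i$ be the number of rounds that begin with at least one unit of resource $i$ left.

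Take an optimal solution for $\mathrm{OPT}(T',b)$ and move its mass on unavailable actions to $\varnothing$. The result is feasible in round $t$. By (2.1), the actions using resource $i$ contribute at most $b_i/T'$ to the reward per round of the optimal solution. Hence
$$f_t^+(\xi_t)\ge\frac{\mathrm{OPT}(T',b)}{T'}-\sum_{i:\ \tau_i<t}\frac{b_i}{T'}.$$

Let $Z_i=\sum_{t\le\tau_i}\big(c_{t,i}(a_t)-\bar c_i(\xi_t)\big)$. If $\tau_i<T'$, then more than $b_i-1$ units of resource $i$ are consumed by round $\tau_i$. Since $c^-_{t,i}(\xi_t)\le b_i/T'$, we get
$$(T'-\tau_i)\frac{b_i}{T'}\le1+|Z_i|+\sum_{t\le T'}\big(\bar c_i(\xi_t)-c_{t,i}^-(\xi_t)\big).$$
This inequality also holds when $\tau_i=T'$. Summing over rounds and resources gives
$$\mathrm{OPT}(T',b)-\sum_t\bar f(\xi_t)\le m+\sum_i|Z_i|+2(s+1)\sum_tr_t(\xi_t).$$

The right-hand side is always nonnegative, so the regret is at most its unconditional expectation plus $1$. Each $Z_i$ is a stopped martingale, and $\sum_i\mathbb EZ_i^2\le sT'$. Therefore $\sum_i\mathbb E|Z_i|\le\sqrt{msT'}\le s\sqrt{nT'}$. Finally,
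$$\mathbb E\sum_tr_t(\xi_t)=\mathbb E\sum_tr_t(a_t)=O\big(\sqrt L\,(n+\sqrt{nT'})\big).$$
Together with $m\le sn$, these bounds prove the proposition. $\square$
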